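\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\poly}{\mathrm{poly}}

\title{Continuous Time Bandits With Sampling Costs and Unknown Fatigue:\\
Near-Optimal Payoff in Polynomial Time, and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a continuous time bandit problem with $K$ arms in which frequent sampling hurts in two ways. Each sample incurs a cost that depends on the time since the previous sample. Its mean reward is an unknown function of the time since the same arm was last sampled. These functions are monotone, but need not be smooth, convex or concave. We give a learning algorithm whose expected payoff over a horizon $T$ is at least $(1-\epsilon)R-C-\widetilde O(K/\epsilon^2+K^2/\epsilon)$ for every schedule with reward $R$ and cost $C$. For fixed $\epsilon$ it runs in time polynomial in $K$ and $T$, with an exponent independent of $\epsilon$. For the cost $1/x$, it earns a $1-3\epsilon$ fraction of the oracle payoff, up to the same additive term. We also show that the minimax regret is $\widetilde\Theta(K^{1/3}T^{2/3})$ for $T\ge K^4$. The main tool is a structure theorem: a near-optimal schedule can be built on a pattern that depends on only a bounded number of the binary digits of time. In discrete time, it gives an approximation scheme for recharging bandits without concavity, where the best published ratio is $1-1/e$.
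\end{abstract}

\section{Introduction}
In the standard multi-arm bandit problem \cite{LS}, the learner chooses arms, and the times of play are fixed. Vaze and Hanawal \cite{VH} introduced the continuous time problem (CTMAB), in which the learner also chooses the times. A sample taken $x$ time units after the previous one costs $f(x)$. They analyse $f(x)=\lambda/x$ with constant arm means. In that case the oracle plays one arm at a constant frequency.

Their motivation is a platform that passes jobs to agents, and it contains two effects of speed. The platform charges according to the frequency of all jobs. In addition, the work of each agent deteriorates with that agent's own load. The first effect alone is the CTMAB. The second alone splits into separate single arm problems.

This paper treats the two effects together, for a general cost $f$. An arm $k$ that has rested for time $\tau$ has mean reward $\mu_k(\tau)$, where the \emph{recovery curve} $\mu_k$ is nondecreasing and unknown. The oracle now has to interleave many arms, each with its own time scales. This makes the problem hard even when the curves are known. It contains the recharging bandit problem \cite{KI}, for which exact planning is intractable \cite{BSSS,KM}, and for which the published algorithms lose a constant factor unless the curves are concave \cite{SZZ,PCS}. We ask whether an efficient learner can nevertheless approach the true oracle, and how much it must pay for not knowing the curves.

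\medskip\noindent\textbf{We obtain the following results.}

1. With known curves, there is a deterministic efficient polynomial time approximation scheme (Theorem~\ref{thm:plan}). It gives up only an $\epsilon$ fraction of the reward of any schedule, however small that reward is. For recharging bandits, this improves the ratio $1-1/e$ of \cite{PCS} to $1-\epsilon$ (Corollary~\ref{cor:slot}).

2. With unknown curves, a polynomial time learner has the same guarantee, up to an additive loss of $\widetilde O(K/\epsilon^2+K^2/\epsilon)$ (Theorem~\ref{thm:learn}). This loss is polylogarithmic in $T$, and no bound on the recovery times is needed.

3. Every algorithm has worst-case regret $\Omega(K^{1/3}T^{2/3})$ (Theorem~\ref{thm:lb}). Hence the term $K/\epsilon^2$ is necessary. With $\epsilon$ tuned to $T$, our learner matches the lower bound up to logarithmic factors for $T\ge K^4$, although it then no longer runs in polynomial time.

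\subsection{Related Works}
\noindent\textbf{Continuous time:} Apart from \cite{VH}, bandits in which plays take time are studied in \cite{GKSS,CES}. Arms do not tire in these models, so the oracle has no arms to interleave.

\noindent\textbf{Recovering arms:} The works in this group use discrete time. Kleinberg and Immorlica \cite{KI} give a $(1-\epsilon)$-approximation for concave curves, and learn it with additive loss $\widetilde O(\sqrt T)$. Basu et al.\ \cite{BSSS} obtain $1-1/e$ for single-step curves. For general nondecreasing curves, Simchi-Levi, Zheng and Zhu \cite{SZZ} obtain a constant ratio with additive loss $\widetilde O(K\sqrt T)$. Papadigenopoulos, Caramanis and Shakkottai \cite{PCS} obtain $1-1/e$ with sublinear additive loss, which is the best published ratio that we know of. Restricted benchmarks are used in \cite{PG,CC}.

\noindent\textbf{Periodic scheduling:} The idea of enumerating a pattern for the frequent items and fitting the others into its holes appears in Kenyon, Schabanel and Young \cite{KSY} and in \cite{KI}. Kleinberg and Mishra \cite{KM} use it, together with inserted slots, in their approximation scheme for pinwheel scheduling. We use both ideas. We also use random shifting \cite{HM} and the rounding of periods to powers of two \cite{Holte}. In those approximation schemes the pattern has bounded period. The new ingredient here is a bounded family of patterns that span arbitrarily many time scales (Lemma~\ref{lem:structure}).

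\noindent\textbf{Learning:} Our learner applies optimism to an approximate planner, as in \cite{CWY,SZZ}. Our lower bound adapts the hidden-bump argument of \cite{ACFS,KL}.

\section{The Model}
A \emph{schedule} $\sigma$ of length $\ell$ consists of finitely many sampling times $0<t_1<\dots<t_n\le\ell$ and arms $k_1,\dots,k_n$. Every arm is regarded as sampled at $t_0=0$. The \emph{gap} of sample $i$ is $x_i=t_i-t_{i-1}$. Its \emph{rest} $\tau_i$ is the time since the previous sample of arm $k_i$. The reward and cost of $\sigma$ are
\[
R(\sigma)=\sum_i\mu_{k_i}(\tau_i),\qquad C(\sigma)=\sum_i f(x_i).
\]
Its \emph{payoff} is $R-C$, and its \emph{rate} is $(R-C)/\ell$.

Each $\mu_k:(0,\infty)\to[0,1]$ is nondecreasing. The cost $f:(0,\infty)\to[0,\infty]$ is known and nonincreasing. We assume that very fast sampling is unprofitable, and choose the unit of time so that $f(x)\ge1$ for $x<1$. One example is $f(x)=1/x$, the cost of \cite{VH} with $\lambda$ as the unit. Another is the \emph{spacing cost}, which is $\infty$ for $x<1$ and $0$ otherwise.

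An algorithm $\cA$ knows the horizon $T\ge2$, and chooses each time and arm from its past observations. Sample $i$ returns a reward in $[0,1]$ whose conditional mean is $\mu_{k_i}(\tau_i)$. Let $P_\cA(T)$ be the expected payoff up to time $T$. The oracle payoff $P^\star(T)$ is the supremum of the payoffs of all schedules of length $T$, and the \emph{regret} is $P^\star(T)-P_\cA(T)$.

Algorithms access known functions by evaluating them. For statements about running time, function values and rewards are rational, and polynomial dependence on their bit length is understood. All constants in $O(\cdot)$ are absolute.

Call a schedule \emph{reduced} if every sample costs less than $1$. All its gaps are then at least $1$.

\begin{prop}\label{prop:mono}
Inserting idle time, deleting samples, or repeating a schedule periodically never lowers the reward or raises the cost of a remaining sample. Every schedule can be made reduced without lowering $\beta R-C$ for any $\beta\in[0,1]$.
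\end{prop}
\begin{proof}
These operations do not shorten any gap or rest. For the second claim, delete samples of cost at least $1$, one at a time.
\end{proof}

Our guarantees lose a fraction of the reward. For both example costs, this is also a fraction of the payoff.

\begin{prop}\label{prop:gross}
If $f(2x)\le f(x)/2$ for all $x$, then every schedule of length $T$ with payoff at least $P^\star(T)-1$ has $R\le3P^\star(T)+2K+4$.
\end{prop}
\begin{proof}
Stretch the schedule by a factor of $2$, cut it into two schedules of length $T$, and delete the first sample of the second one. This loses at most $K+1$ in reward and leaves a cost of at most $C/2$. Hence $2P^\star\ge R-C/2-K-1\ge P^\star+C/2-K-2$. Now use $R\le P^\star+C$.
\end{proof}

\section{CTMAB with Known Recovery Curves}\label{sec:plan}
In this section the curves are known and are constant on $[D,\infty)$, for some $D\ge1$.

\subsection{Algorithm \textsc{Plan}}
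The inputs are an accuracy $\epsilon\in(0,1/2]$ and a tolerance $\xi\in(0,1)$. Let $\alpha\le1/16$ be a power of two that is a sufficiently small constant multiple of $\epsilon$, and put
\[
L=\alpha^{-2},\quad \delta=\alpha^{3},\quad B=\alpha^{-6},\quad \Gamma=\alpha^{-9},\quad 2^b=\alpha^{-50},\quad r_0=b/\alpha .
\]
Time is divided into slots of width $\eta$, where $\eta$ will be enumerated. For lengths measured in slots, write
\[
p_k(\tau)=\mu_k(\eta\tau),\qquad g(x)=f(\eta\min\{x,L\}),\qquad D'=\lceil D/\eta\rceil .
\]

\noindent\textbf{Thresholds.} List the pairs $(k,\tau)$ with $1\le\tau\le D'$ by decreasing $p_k(\tau)$, breaking ties by decreasing $\tau$. Start with $a_k=\infty$ for all $k$, and go through the list setting $a_k=\tau$. Stop when $\sum_k1/a_k\ge3/\alpha$ or the list ends. Then $\sum_k1/a_k\le4/\alpha$. Discard the arms with $a_k=\infty$.

Arm $k$ is \emph{light} if $\alpha a_k\ge B$. In that case, let $c_k$ be the largest power of two not exceeding $\alpha a_k$. Otherwise the arm is \emph{heavy}, and $c_k=1$. Write $h_k=\log_2c_k$. The set $H$ of heavy arms has at most $4\alpha^{-8}$ elements, so
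\begin{equation}\label{eq:Gamma}
\sum_k1/c_k\le4\alpha^{-8}+8\alpha^{-2}\le\Gamma .
\end{equation}

\noindent\textbf{Plans.} Let $q=\lceil\log_2D'\rceil+3r_0$ and $W=2^q$, and consider the slots $0,\dots,W-1$. A \emph{block of level $m$} is a set $\{i2^m,\dots,(i+1)2^m-1\}$ of these slots. The \emph{cells} of arm $k$ are the blocks of level $h_k$. A \emph{plan} consists of a pattern and one track for each arm.
\begin{itemize}
\item A \emph{pattern} $w$ labels each slot with a heavy arm, with $*$ (open to light arms), or with $\circ$ (idle). Its cost $G$ is the sum of $g(x)$ over the distances $x$ between successive non-idle slots.
\item A \emph{track} of arm $k$ is a set of slots, called \emph{requests}, whose successive distances $\tau$ are at least $a_k/2$. Its value is the sum of $\mu_k(\eta\tau/(1-\alpha))$ over these distances. A track has at most one request in each cell.
\end{itemize}
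In both cases the first distance is measured from slot $-1$. Let $V$ be the total value of the tracks.

A request of a heavy arm $k$ can be served by its own slot, if that slot is labelled $k$. A request of a light arm can be served by any $*$ slot in its cell. Each slot serves at most one request. The \emph{overflow} $Z$ is the number of requests that a maximum matching leaves unserved.

\medskip\noindent\textbf{Simple patterns.} Mark level $0$. Scan the levels upwards, and mark a level $m$ as soon as the arms with $h_k$ above the previous mark and at most $m$ have $\sum1/c_k>\delta$. By \eqref{eq:Gamma} there are at most $1+\Gamma/\delta$ marks. By construction,
\begin{equation}\label{eq:marks}
\sum_{k:\,h_k\in\mathcal M}1/c_k\le\delta\quad\text{for every interval $\mathcal M$ of levels that contains no mark.}
\end{equation}
For $r\in\{r_0,\dots,2r_0-1\}$, the nonnegative reals within distance $r$ of a mark form disjoint intervals $[u_j,v_j]$, with
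\[
0=u_0<v_0<u_1<\dots<v_J<u_{J+1}:=q,\qquad J\le\Gamma/\delta .
\]
The binary digit of weight $2^s$ is \emph{critical} if $u_j\le s<v_j$ for some $j$. A pattern is \emph{simple} if, for some $r$, the label of slot $t$ depends only on the critical digits of $t$. There are at most $4r_0(1+\Gamma/\delta)$ critical digits. The number of simple patterns is therefore at most $2^{2^{\poly(1/\epsilon)}}$, independently of $K$ and $D$.

\medskip\noindent\textbf{The search.} The algorithm tries all powers of two $\eta\in(\alpha/2,\alpha/\xi]$, all powers of two $\pi\in[\xi,6L]$, and all simple patterns. For each choice, it computes tracks with large $V-\pi Z$ by rounding a linear program (Lemma~\ref{lem:lp}). It converts the plan to a schedule (Lemma~\ref{lem:real}) and reduces that schedule. It returns the candidate of largest rate, with the empty schedule included as a candidate.

\begin{theorem}\label{thm:plan}
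Algorithm \textsc{Plan} is deterministic and runs in time $2^{2^{\poly(1/\epsilon)}}\poly(K,D,\log(1/\xi))$. It returns a reduced schedule of nonnegative rate. This rate is at least
\begin{equation}\label{eq:target}
\frac{(1-\epsilon)R(\sigma)-C(\sigma)}{\ell(\sigma)}
\end{equation}
for every schedule $\sigma$, of any length $\ell(\sigma)$, for which \eqref{eq:target} is at least $\xi$.
\end{theorem}

The proof is in Appendices~\ref{app:plan} and~\ref{app:structure}, and the idea is as follows. Without concavity, a heavy arm may prefer to alternate bursts of samples with very long rests. This changes the supply of free slots on the same time scales at which the light arms recover. We therefore have to allow patterns of unbounded period.

To simplify such a pattern, we replace the noncritical digits of time by random strings. Rests at critical scales are copied almost intact. A rest at any other scale is either lost or repeated many times, and on average it survives about once. The repetitions create excess demand for slots, at most $\delta$ per slot for each range of noncritical scales. There can be far more than $1/\delta$ such ranges. The excesses do not add up, however, because Hall's condition only needs to be checked on disjoint blocks.

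\subsection{Recharging Bandits}
In the recharging bandit problem, at most one arm is played per round. Arm $k$ pays $p_k(\tau)\in[0,1]$ if it was last played $\tau$ rounds earlier. As in \cite{PCS}, the $p_k$ are nondecreasing and constant from $D$ onwards, and the running time may be polynomial in $D$.

\begin{corollary}\label{cor:slot}
For recharging bandits, a schedule with at least $1-\epsilon$ times the optimal long-run average reward can be computed in time $2^{2^{\poly(1/\epsilon)}}\poly(K,D)$.
\end{corollary}
\begin{proof}
Use the spacing cost and $\mu_k(\tau)=p_k(\lfloor\tau\rfloor)$, with $p_k(0)=0$. The optimum is at least $\max_kp_k(D)/D$, which we may assume is positive. Take $\xi$ to be a quarter of this number. Repeat the output of \textsc{Plan} periodically and round its sampling times down. Since $\lfloor t\rfloor-\lfloor s\rfloor\ge\lfloor t-s\rfloor$, the rounds are distinct and no reward decreases.
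\end{proof}

\section{CTMAB with Unknown Recovery Curves}
\subsection{Upper Bound -- Algorithm \textsc{Learn}}
Let $\epsilon\in[1/T,1/2]$, and put
\[
\kappa=\epsilon/4,\qquad d_j=(1+\kappa)^j,\qquad M=\lceil\log_{1+\kappa}T\rceil,\qquad\Lambda=\lceil\ln(2KMT^3)\rceil .
\]
For $0\le j<M$, \emph{bucket} $(k,j)$ collects samples of arm $k$ with rest in $[d_j,d_{j+1})$. It keeps a bound $U_{k,j}$, initially $1$. It also keeps a count $n$ and a reward sum $S$, both initially $0$. The algorithm runs in phases until time $T$, and each phase proceeds as follows.
\begin{enumerate}
\item Define the nondecreasing curves
\[
\hat\mu_k(\tau)=(1-2\kappa)\min_{j'\ge j}U_{k,j'}\quad\text{for }\tau\in[d_j,d_{j+1}),
\]
with $\hat\mu_k=0$ below $1$ and $\hat\mu_k=1-2\kappa$ from $d_M$ onwards. Run \textsc{Plan} on them with $D=d_M$, accuracy $\kappa$ and tolerance $1/T$. If the output is empty, stay idle until $T$.
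\item Extend the output periodically in both directions. Let $x_i$ be its gaps, $y_i$ the payoffs of its samples under $\hat\mu$, and $\gamma$ its rate. The terms $y_i-\gamma x_i$ sum to zero over a period. Start just after a sample at which their partial sum is smallest, and follow the schedule from there.
\item Record each sample in its bucket, except for the first sample of each arm in the phase. After recording a sample in $(k,j)$, compute $a=(1+\kappa)S/n$ and $z=2\Lambda/(\kappa n)$. If
\begin{equation}\label{eq:test}
a+3z\le(1-\kappa)U_{k,j},
\end{equation}
then set $U_{k,j}=a+z$, reset this bucket's $n$ and $S$ to zero, and end the phase.
\end{enumerate}

\begin{theorem}\label{thm:learn}
Algorithm \textsc{Learn} runs in time $2^{2^{\poly(1/\epsilon)}}\poly(K,T)$. For all nondecreasing curves and every schedule $\sigma$ of length $T$,
\[
P_{\textsc{Learn}}(T)\ge(1-\epsilon)R(\sigma)-C(\sigma)-O(\Psi),\qquad
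\Psi=\Bigl(\frac K{\epsilon^2}+\frac{K^2}{\epsilon}\Bigr)\log^3(KT).
\]
\end{theorem}

The proof is in Appendix~\ref{app:learn}. A curve can jump inside a bucket, so the samples in a bucket need not have similar means. The test \eqref{eq:test} deals with this by comparing the rewards received directly with the rewards promised. Each update halves the excess of $U_{k,j}$ over roughly the largest mean in the bucket. Any further updates are charged to the growth of the curve within the bucket, and these charges telescope.

\begin{corollary}\label{cor:regret}
\begin{enumerate}
\item[(i)] If $f(2x)\le f(x)/2$ for all $x$, then $P_{\textsc{Learn}}(T)\ge(1-3\epsilon)P^\star(T)-O(\Psi)$.
\item[(ii)] For every $f$, the regret of \textsc{Learn} is at most $\epsilon T+O(\Psi)$. In particular, regret $O(K^{1/3}T^{2/3}\log^2T)$ is achievable for $T\ge K^4$.
\end{enumerate}
\end{corollary}
\begin{proof}
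Part (i) follows from Proposition~\ref{prop:gross}. For (ii), a reduced schedule has $R\le T$. Take $\epsilon=(K/T)^{1/3}\log_2T$. If this exceeds $1/2$, then staying idle achieves the bound.
\end{proof}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lb}
There are absolute constants $c,c'>0$ with the following property. Let $T\ge c'K$, and suppose that either (a) $f$ is the spacing cost, or (b) $f(x)=1/x$ and $K=1$. Then every algorithm has regret at least $cK^{1/3}T^{2/3}$ on some instance with Bernoulli rewards.
\end{theorem}

The proof is in Appendix~\ref{app:lb}. Together with Corollary~\ref{cor:regret}, it shows that the minimax regret over all costs and curves is $\widetilde\Theta(K^{1/3}T^{2/3})$ for $T\ge K^4$. For small $\epsilon$, taking $T$ to be a small multiple of $K/\epsilon^3$ shows that no algorithm can replace $\Psi$ in Theorem~\ref{thm:learn} by $o(K/\epsilon^2)$.

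\section{Conclusions}
When arms tire and sampling is costly, an efficient learner can still come arbitrarily close to the oracle, and monotonicity is the only shape assumption that it needs. Several questions remain. The running time is doubly exponential in $\poly(1/\epsilon)$, so the algorithm is not practical. We do not know whether the term $K^2/\epsilon$ is necessary. For the particular cost $1/x$, we have determined the exponent of $T$ in the regret, but not the dependence on $K$.

\appendix
\section{Proof of Theorem~\ref{thm:plan}}\label{app:plan}
Fix a schedule $\sigma$ for which \eqref{eq:target} is at least $\xi$. We may assume that it is reduced and ends with a sample. Let it have $n$ samples, length $\ell$, reward $R$ and cost $C$. Then $\xi\ell\le R\le n\le\ell$ and $C\le R$.

Let $\eta$ be the power of two in $(\alpha\ell/(2n),\alpha\ell/n]$. This is one of the values that the algorithm tries. Lengthen each gap to the next multiple of $\eta$. The resulting schedule has $N$ slots, where
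\begin{equation}\label{eq:N}
N\eta\le(1+\alpha)\ell,\qquad n\le N\le4n/\alpha .
\end{equation}
Put $\bar R=R/N\in[\alpha\xi/4,1]$ and $\bar C=C/N$.

\begin{lemma}\label{lem:source}
We have $g(L)\le L\bar R$. Moreover, there is a periodic schedule on the slots $\mathbb Z$ that uses no discarded arm and has the following properties. Every rest of arm $k$ is at least $a_k$. The reward per slot is at least $(1-\alpha)\bar R$. The cost per slot, measured by $g$, is at most $\bar C+8\alpha\bar R$.
\end{lemma}
\begin{proof}
At most $N/L\le4\alpha n$ gaps exceed $L$ slots. There are at least $n/2$ other gaps, and each costs at least $g(L)$. Hence $g(L)\le2C/n\le8\bar R/\alpha\le L\bar R$. Measuring costs by $g$ adds at most $4\alpha n\,g(L)\le8\alpha R$. Repeat the schedule periodically. It remains to enforce the thresholds, and we do so without changing the set of occupied slots.

If the list of pairs was exhausted, then all $a_k=1$ and there is nothing to do. Otherwise, let $v$ be the value of the last pair processed. The pairs of each arm are listed by decreasing $\tau$. Thus $p_k(\tau)\ge v$ for $\tau\ge a_k$, and $p_k(\tau)\le v$ for $\tau<a_k$.

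Since $\sum1/a_k\ge3/\alpha$, we can form $1/\alpha$ disjoint groups of undiscarded arms, each with $2\le\sum1/a_k<3$. One group $F$ earns at most an $\alpha$ fraction of the reward. Round its thresholds up to powers of two $a'_k$, so that $\sum_F1/a_k'\ge1$. In increasing order of $a'_k$, give each arm of $F$ an uncovered residue class modulo $a'_k$, until $\mathbb Z$ is covered. This is possible because the uncovered set is always a union of classes of the current modulus.

Now consider all samples that belong to an arm of $F$ or have a rest below their threshold. Give each of them to the arm of $F$ that owns its slot. Each such sample now meets its threshold and earns at least $v$. The rests of all other samples can only grow. The total loss is therefore at most the original reward of $F$.
\end{proof}

The next lemma is the structure theorem. It is proved in Appendix~\ref{app:structure}.

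\begin{lemma}\label{lem:structure}
There is a random plan, whose pattern is always simple, such that
\[
\E V\ge(1-O(\alpha))\bar RW,\qquad \E G\le(\bar C+8\alpha\bar R)W,\qquad \E Z=O(\delta W).
\]
\end{lemma}

\begin{lemma}\label{lem:lp}
Given a pattern $w$ and $\pi\ge0$, one can deterministically compute, in time $\poly(K,W)$, tracks such that
\[
V-\pi Z\ge V'-2\pi Z'-\pi\delta W
\]
for every plan with pattern $w$, value $V'$ and overflow $Z'$.
\end{lemma}
\begin{proof}
The tracks of arm $k$ are the source--sink paths in an acyclic graph whose inner vertices are the slots. Their values are additive over edges. Take a unit flow in this graph for each arm. Let $\bar V$ be the total value of the flows, and let $y_{k,t}$ be the flow of arm $k$ through slot $t$.

Call the blocks of length $B$ \emph{bins}, and let $s_\beta$ be the number of $*$ slots in bin $\beta$. For each light arm, introduce variables $x_{k,\beta}\ge0$ with $\sum_{\beta\subseteq I}x_{k,\beta}=\sum_{t\in I}y_{k,t}$ for each of its cells $I$. Maximize $\bar V-2\pi\bar Z$, where
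\[
\bar Z=\sum_{k\in H}\ \sum_{t:\,w_t\ne k}y_{k,t}+\sum_\beta\Bigl(\sum_{k\notin H}x_{k,\beta}-s_\beta\Bigr)_+ .
\]
This is a linear program. Its optimum is at least $V'-2\pi Z'$. To see this, assign each served light request to the bin that serves it, and each unserved one to its own bin.

Decompose the optimal flows into polynomially many paths, and draw one path for each arm independently. Split each light request among the bins of its cell in proportion to $x_{k,\beta}$. The resulting load $Y_\beta$ of bin $\beta$ is a sum of independent variables in $[0,1]$, and its mean is $\sum_kx_{k,\beta}$. Hence
\[
\operatorname{Var}Y_\beta\le\E Y_\beta\le B+(\E Y_\beta-s_\beta)_+ .
\]
Let $Z_H$ be the number of unserved heavy requests. Integrality of bipartite matching gives $Z\le Z_H+\sum_\beta(Y_\beta-s_\beta)_+$. Therefore
\[
Z\le\hat Z:=Z_H+\sum_\beta\Bigl[(\E Y_\beta-s_\beta)_++\frac{(Y_\beta-\E Y_\beta)^2}{2\sqrt B}+\frac{\sqrt B}2\Bigr].
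\]
There are $W/B$ bins, so $\E\hat Z\le2\bar Z+W/\sqrt B=2\bar Z+\delta W$. Also $\E V=\bar V$.

Finally, $V-\pi\hat Z$ is a quadratic polynomial in the indicators of the chosen paths, so its conditional expectations can be computed. Fix the paths one arm at a time, without lowering the conditional expectation.
\end{proof}

\begin{lemma}\label{lem:real}
A plan can be converted in polynomial time into a schedule with reward at least $V$, cost at most $G+g(L)Z$, and length $\eta(W+2LZ)/(1-5\alpha)$.
\end{lemma}
\begin{proof}
Take a maximum matching, and play each served request at the end of the slot that serves it. For each unserved request, insert $2L$ new slots after its slot, and play it at their midpoint. Give every slot width $\eta/(1-5\alpha)$.

Before the insertions, a light request moves by less than $c_k\le\alpha a_k$ slots, and a heavy request does not move. A track distance $\tau\ge a_k/2$ therefore becomes a rest of at least $(1-4\alpha)\tau$ slots. This is a time of at least $\eta\tau/(1-\alpha)$, which gives the bound on the reward.

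For the cost, suppose first that all non-idle slots are played. An inserted sample and its successor both have gaps of at least $L$ slots, and $g(L)$ is the smallest value of $g$. So the cost is at most $G+g(L)Z$. Deleting the unused samples does not raise it.
\end{proof}

We now finish the proof of the theorem. The algorithm tries some $\pi\in[3L\bar R,6L\bar R)$, and for this value $\pi\delta=O(\alpha\bar R)$. Apply Lemma~\ref{lem:structure} to the expectation of $V-G-2\pi Z$, and then apply Lemma~\ref{lem:lp}. For some simple pattern, the computed plan satisfies
\[
V-G-\pi Z\ge\gamma W,\qquad\text{where }\gamma=(1-O(\alpha))\bar R-\bar C .
\]
When $\alpha/\epsilon$ is small enough, $0\le\gamma\le\bar R$. Since $\pi\ge g(L)+2L\gamma$, Lemma~\ref{lem:real} gives a schedule with payoff at least $\gamma(W+2LZ)$. By \eqref{eq:N}, its rate is at least
\[
\frac{(1-5\alpha)\gamma}{\eta}\ge\frac{1-5\alpha}{1+\alpha}\cdot\frac{(1-O(\alpha))R-C}{\ell}\ge\frac{(1-\epsilon)R-C}{\ell}.
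\]
The running time follows from the number of simple patterns and from $W\le2^{\poly(1/\epsilon)}D$. \qed

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}
Logarithms in this section are to base $2$. Shift the schedule of Lemma~\ref{lem:source} uniformly at random modulo its period, and call the result the \emph{source}. Let $w^0$ be its pattern on the slots $0,\dots,W-1$, with the samples of light arms labelled $*$. Independently, draw $r$ uniformly from $\{r_0,\dots,2r_0-1\}$.

\subsection*{Step 1: Classifying the rests}
Consider a source sample of arm $k$ at a slot $t\in\{0,\dots,W-1\}$. Let $\tau\ge a_k$ be the smaller of its rest and $D'$. Its \emph{interval} is $Q=\{t-\tau+1,\dots,t\}$, and the reward of $Q$ is $p_k(\tau)$. The intervals of one arm are disjoint. We retain two kinds of interval, and give each retained interval a \emph{core} $Q^\circ\subseteq Q$.
\begin{itemize}
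\item \emph{Copied, of class $j$.} The length satisfies $\log\tau\le v_j-2b$ and, if $j\ge1$, also $\log\tau\ge u_j+2b$. The core is the union of the level-$u_j$ blocks inside $Q$. We require that $Q$ lies in one block of level $v_j$. We also require that $t$ and the last slot of $Q^\circ$ lie in the same block of level $u_j+b$. For $j=0$ we have $Q^\circ=Q$.
\item \emph{Repeated, of class $j$.} The length satisfies $v_j+2b\le\log\tau\le u_{j+1}-2b$. The core is the union of the level-$v_j$ blocks inside $Q$. We require that $Q\subseteq\{0,\dots,W-1\}$.
\end{itemize}
In both cases $|Q^\circ|\ge(1-2^{1-2b})\tau\ge(1-\alpha)\tau$.

Let $d$ be the distance from $\log\tau$ to the nearest mark. If $d\le r-2b$, then $\tau$ meets the first length condition for some $j$. If $d\ge r+2b$, then it meets the second; for $j=J$ this uses $\log\tau\le q-2b$. So a given $\tau$ fails both with probability at most $4b/r_0=4\alpha$.

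Given $r$, $k$ and $\tau$, the requirements on position exclude at most a $2^{-2b}+2^{-b}$ fraction of the slots $t$. The source is stationary, so the retained intervals have expected total reward at least $(1-O(\alpha))\bar RW$.

From now on, fix the source and $r$.

\subsection*{Step 2: The random plan}
We define a random map $\phi$ from $\{0,\dots,W-1\}$ to itself. For each $j\in\{0,\dots,J\}$ and each value of the critical digits in positions $\ge u_{j+1}$, draw an independent uniform string of $u_{j+1}-v_j$ bits. To obtain $\phi(t)$, keep the critical digits of $t$. For every $j$, replace the digits in positions $v_j,\dots,u_{j+1}-1$ by the string that the higher critical digits of $t$ select. The following properties follow directly from this definition.
\begin{itemize}
\item[(P1)] $\phi(t)$ depends only on the critical digits of $t$. For every set $A$ of slots, $\E|\phi^{-1}(A)|=|A|$.
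\item[(P2)] Each block $I$ is mapped into a block $\phi[I]$ of the same level. Suppose $I$ has level $m$, and $u_j\le m'\le m\le v_j$. Then the level-$m'$ blocks of $I$ correspond bijectively, and in order, to those of $\phi[I]$. All level-$v_j$ blocks inside one block of level $u_{j+1}$ have the same image block.
\item[(P3)] Condition on the strings for positions $\ge v_j$. This determines $\phi[A]$ for every block $A$ of level $u_j$, and a uniform slot of $A$ is then mapped to a uniform slot of $\phi[A]$. The restrictions of $\phi$ to the different blocks $A$ inside one block of level $v_j$ are conditionally independent, because they use different strings.
\end{itemize}

\noindent\emph{The pattern.} Put $w'_t=w^0_{\phi(t)}$. Obtain $w$ from $w'$ by making the first $L$ slots of each level-$v_0$ block idle. By (P1), $w$ is simple.

On each block of level $v_0$, the map $\phi$ is a translation. Consider a non-idle slot $t$ of $w$. If its predecessor lies in the same block, then its gap equals that of the source sample at $\phi(t)$. Otherwise its gap exceeds $L$, and it has the smallest possible cost $g(L)$. In either case it costs no more than the source sample at $\phi(t)$. By (P1) and Lemma~\ref{lem:source}, averaging over $\phi$ and the source gives the bound on $\E G$.

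\medskip\noindent\emph{The tracks.} Suppose $Q$ is copied, of class $j$. By (P2), $\phi^{-1}(Q^\circ)$ is a union of translates of $Q^\circ$. There is one translate in each level-$v_j$ block whose image contains $Q$. These translates are the \emph{pieces} of $Q$.

Suppose $Q$ is repeated, of class $j$. By (P2), $\phi^{-1}(Q^\circ)$ is a union of blocks of level $u_{j+1}$. From the left end of each such block, cut as many consecutive pieces of length $|Q^\circ|$ as fit.

By (P1), every retained interval has at least $1-2^{-2b}$ pieces in expectation. Place a request at the last slot of each piece. The pieces of one arm are disjoint, because its cores are disjoint. So the distance that precedes the request is at least $|Q^\circ|\ge(1-\alpha)\tau\ge a_k/2$, and its value is at least $p_k(\tau)$. The tracks are therefore valid, and Step 1 gives the bound on $\E V$.

\subsection*{Step 3: Reducing the overflow to disjoint blocks}
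Call a retained interval of arm $k$ \emph{ordinary} if $\tau\le2^bc_k$. Requests inherit the attributes of their interval. Because pieces are disjoint, \eqref{eq:Gamma} shows that at most $2\Gamma2^{-b}W\le\delta W$ requests are not ordinary. Passing from $w'$ to $w$ removes at most $L2^{-v_0}W\le\delta W$ slots. It therefore suffices to bound the overflow of the ordinary requests in $w'$.

An ordinary interval of a heavy arm has $\log\tau\le b$. It is thus copied, of class $0$, and its requests are served by their own slots. For the rest of the proof, ``interval'' and ``request'' refer only to the ordinary ones of light arms. These satisfy $h_k\le\log\tau\le h_k+b$, so
\begin{equation}\label{eq:levels}
\begin{array}{ll}
\text{copied, class $j$:}& h_k<v_j,\ \text{ and }\ h_k\ge u_j+b\ \text{ if }j\ge1;\\[2pt]
\text{repeated, class $j$:}& v_j<h_k<u_{j+1}.
\end{array}
\end{equation}
For a block $I$, let $e(I)$ be the number of requests whose cell lies in $I$, minus the number of $*$ slots of $w'$ in $I$.

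By the deficiency form of Hall's theorem, there is a set of requests for which the overflow equals the size of the set minus the number of $*$ slots in the union of its cells. Any two cells are nested or disjoint. Let $\mathcal I$ be the family of maximal cells of this set. Its members are disjoint, and the overflow is at most
\begin{equation}\label{eq:hall}
\sum_{I\in\mathcal I}e(I).
\end{equation}

\subsection*{Step 4: Sampling errors}
For a block $I$ whose level is in $[u_j,v_j]$, define
\begin{align*}
X_j(I)&=\#\{\text{requests of class $<j$ in }I\}-\#\{*\text{ slots of $w'$ in }I\},\\
X_j^0(I)&=\#\{\text{intervals of class $<j$ ending in }\phi[I]\}-\#\{*\text{ slots of $w^0$ in }\phi[I]\}.
\end{align*}
By (P2), both quantities are additive over the level-$u_j$ blocks of $I$. Also $X_0=X_0^0$.

Let $j\ge1$, condition as in (P3), and let $A$ be a block of level $u_j$. Every piece of class $<j$ lies in a single block of that level. So an interval $Q$ of class $<j$ has at most $|A\cap\phi^{-1}(Q^\circ)|/|Q^\circ|$ requests in $A$. By (P3), this bound has conditional mean $|\phi[A]\cap Q^\circ|/|Q^\circ|\le1$.

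Each arm has at most one interval that meets $\phi[A]$ and ends outside it. An arm with an interval of class $<j$ has $c_k\le\tau\le2^{-2b}|A|$. By \eqref{eq:Gamma}, there are at most $\Gamma2^{-2b}|A|$ such arms. The two counts of $*$ slots agree in conditional mean, again by (P3). Hence the conditional mean of $X_j(A)-X_j^0(A)$ is at most $\Gamma2^{-2b}|A|$.

A track has at most one request per cell, so $|X_j(A)|\le\Gamma|A|$. A block $A'$ of level $u_j+b$ consists of $2^b$ blocks $A$. Their values $X_j(A)$ are conditionally independent, and $X^0_j(A')$ is fixed by the conditioning. Bounding the mean absolute deviation by the standard deviation gives
\[
\E\bigl(X_j(A')-X_j^0(A')\bigr)_+\le\Gamma\bigl(2^{-2b}+2^{-b/2}\bigr)|A'| .
\]
Call $(X_j(A')-X_j^0(A'))_+$ the \emph{error} of $A'$. For a block $I$, let $\mathcal E(I)$ be the sum of the errors of all such blocks $A'\subseteq I$, over all $1\le j\le J$. Let $\mathcal E$ be the sum of all errors. Then
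\begin{equation}\label{eq:err}
\E\,\mathcal E\le2J\Gamma2^{-b/2}W\le2\alpha^{4}W\le\delta W .
\end{equation}

\subsection*{Step 5: Bounding the excess of a block}
First let $I$ be a block of level $m\le v_j$, where $m\ge u_j+b$ if $j\ge1$. By \eqref{eq:levels}, each request counted in $e(I)$ either has class $<j$ or is copied, of class $j$. The requests of the second kind come from distinct intervals, and these intervals end in $\phi[I]$. This follows from (P2) and the requirement on the last slot of the core. Let $Y$ be their number.

Distinct intervals end at distinct $*$ slots of $w^0$, so $Y+X_j^0(I)\le0$. Thus
\begin{equation}\label{eq:crit}
e(I)\le X_j(I)+Y\le X_j(I)-X_j^0(I)\le\mathcal E(I).
\end{equation}

Next let $I$ be a block of level $m\in(v_j,u_{j+1})$. Split it into blocks $I'$ of level $v_j$. A request counted in $e(I)$ is either counted in one of the $e(I')$, or belongs to an arm with $v_j<h_k\le m$. These levels contain no mark. By \eqref{eq:marks}, such arms have at most $\sum|I|/c_k\le\delta|I|$ requests in $I$. Applying \eqref{eq:crit} to each $I'$ gives
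\[
e(I)\le\delta|I|+\mathcal E(I).
\]

By \eqref{eq:levels}, every member of $\mathcal I$ falls under one of these two cases. The members are disjoint, so \eqref{eq:hall} is at most $\delta W+\mathcal E$. Together with Step 3 and \eqref{eq:err}, this gives $\E Z\le4\delta W$. \qed

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
Each phase begins at time $0$ or at a sample, and its planned schedule also starts just after a sample. Every sample therefore has its planned gap, and costs less than $1$. In particular, there are at most $T$ samples and $T+1$ phases, which gives the running time. Every recorded sample also has its planned rest, which lies in $[1,T)$. We may assume that $\sigma$ is reduced.

\medskip\noindent\textbf{The good event.} If $X\in[0,1]$, then $\E e^{\theta X}\le\exp((e^\theta-1)\E X)$ for all real $\theta$. Fix a bucket and a range of sample indices. Let $S$ be the sum of the rewards recorded in that bucket in that range, and let $m$ be the sum of their conditional means. Whether a sample is recorded in the bucket is decided before its reward is seen. Hence $\E\exp(\theta S-(e^\theta-1)m)\le1$.

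Take $\theta=\pm\kappa$, and use $e^\kappa-1\le\kappa(1+\kappa)$ and $1-e^{-\kappa}\ge\kappa/(1+\kappa)$. By Markov's inequality and a union bound, with probability at least $1-1/T$,
\[
S\le(1+\kappa)m+\Lambda/\kappa\quad\text{and}\quad m\le(1+\kappa)(S+\Lambda/\kappa)
\]
for all buckets and ranges. We work on this event. At every test of bucket $(k,j)$ we then have
\begin{equation}\label{eq:conf}
a+z\ge\mu_k(d_j),\qquad a\le(1+\kappa)^2\mu_k(d_{j+1})+z .
\end{equation}

\noindent\textbf{The number of updates.} Fix $k$, and put $m_j=\max\{\mu_k(d_j),1/T\}$. By \eqref{eq:conf} and $z\ge1/T$, we always have $U_{k,j}\ge m_j$.

Consider an update of $U_{k,j}$ from $U$ to $U'$, and let $h=(1+\kappa)^2m_{j+1}$. By \eqref{eq:conf} and \eqref{eq:test}, we have $U'-h\le2z\le U-U'$. Thus $U'-h\le(U-h)/2$. After $\lceil\log_2(T/\kappa)\rceil$ updates, therefore,
\[
U_{k,j}\le h+\kappa/T\le(1+\kappa)^3m_{j+1}.
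\]
Every update also has $U'\le(1-\kappa)U$. So at most $3+\kappa^{-1}\ln(m_{j+1}/m_j)$ further updates occur. The logarithms sum over $j$ to at most $\ln T$. Since $M=O(\epsilon^{-1}\log T)$ and $\epsilon\ge1/T$, the total number of updates is
\[
N_{\rm up}=O(K\epsilon^{-1}\log^2T).
\]

\noindent\textbf{The planned payoff.} Stretch $\sigma$ by the factor $1+\kappa$. A rest $\tau\ge1$ becomes $(1+\kappa)\tau$. This is either at least $d_M$, or lies in a bucket with $d_j\ge\tau$. Hence $\hat\mu_k((1+\kappa)\tau)\ge(1-2\kappa)\mu_k(\tau)$. By Theorem~\ref{thm:plan} and Proposition~\ref{prop:mono}, the rate $\gamma$ of every phase satisfies
\[
T\gamma\ge\frac{\bigl((1-3\kappa)R(\sigma)-C(\sigma)\bigr)_+}{1+\kappa}-1\ge(1-\epsilon)R(\sigma)-C(\sigma)-1 .
\]
Here $\gamma=0$ if the output is empty.

By the choice of the starting point, all partial sums of $y_i-\gamma x_i$ within a phase are nonnegative. Since $y_i\le1$, a phase of duration $t$ has $\sum y_i\ge\gamma t-1$, even if the horizon cuts it short. The total planned payoff of the samples taken is therefore at least $(1-\epsilon)R(\sigma)-C(\sigma)-N_{\rm up}-2$.

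\medskip\noindent\textbf{The realized payoff.} In each phase, the unrecorded samples fall short of their planned rewards by at most $K$ in total.

Split the recorded samples of each bucket into runs, cutting at each reset. There are at most $KM+N_{\rm up}$ runs. During a run, $U=U_{k,j}$ is constant and each planned reward is at most $(1-2\kappa)U$. Whenever \eqref{eq:test} fails, we have $S\ge(1-2\kappa)Un-6\Lambda/\kappa$. The test fails at every sample of a run except possibly the last. So each run falls short by at most $6\Lambda/\kappa+1$.

The total shortfall is therefore at most
\[
K(N_{\rm up}+1)+(KM+N_{\rm up})(6\Lambda/\kappa+1)=O(\Psi).
\]
Outside the good event, the realized payoff is at least $-T$, while $R(\sigma)\le T$. This costs at most $2$ in expectation. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
\noindent\textbf{The instances.} Define a scale $s$, a rate $\gamma$ and a nondecreasing base curve $\mu^0$ as follows.
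\begin{itemize}
\item[(a)] Let $s=10K$, $\gamma=K/(8s)$ and $\mu^0(\tau)=\min\{\tau,4s\}/(8s)$.
\item[(b)] Let $s=5$, $\gamma=1/16$ and $\mu^0(\tau)=1/\tau+\tau/16$ on $[5,10]$. The curve is $0$ below $5$ and constant above $10$.
\end{itemize}
If every arm has the base curve, then every schedule of length $T$ has payoff at most $\gamma T$. In (a), this holds because the rests of each arm sum to at most $T$. In (b), it holds because $\mu^0(\tau)-1/\tau\le\tau/16$.

Let $n=T/s\ge1$ and $J=\lceil100n^{1/3}\rceil$. Split $[s,2s)$ into $J$ equal half-open windows, and choose a window $j_k$ for each arm $k$. On that window, let $\mu_k$ equal the value of $\mu^0$ at the window's right end. Elsewhere, let $\mu_k=\mu^0$.

The curve $\mu_k$ is nondecreasing and exceeds $\mu^0$ by at most $1/J$. At the left end $\tau_k$ of the chosen window, the excess is at least $1/(10J)$. Let $N_{k,j}$ be the number of samples of arm $k$ with rest in window $j$. Then $\sum_jN_{k,j}\le n$, and every schedule has payoff at most
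\begin{equation}\label{eq:lb1}
\gamma T+\frac1J\sum_kN_{k,j_k}.
\end{equation}

\noindent\textbf{The oracle.} We claim that
\begin{equation}\label{eq:lb2}
P^\star(T)\ge\gamma T+\frac{Kn}{40J}-2K .
\end{equation}
In (b), it suffices to sample every $\tau_1$ time units.

In (a), use $\lfloor n/4\rfloor$ consecutive frames of length $4s$. In the frame that starts at time $t_0$, treat the arms in turn. Sample arm $k$ at times $t$ and $t+\tau_k$, where $t\in[t_0+s,t_0+2s-1]$ is chosen so that both samples are at distance at least $1$ from those already placed in the frame. The excluded values of $t$ have measure at most $8(K-1)<s-1$, so such a choice exists.

This schedule has zero cost. All its rests are at most $4s$, and each arm is last sampled no earlier than $T-6s$. Its reward under the base curves is therefore at least $\gamma T-K$. Each arm gains a further $1/(10J)$ or more in each frame. This proves \eqref{eq:lb2}.

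\medskip\noindent\textbf{The learner.} Draw the $j_k$ independently and uniformly. Fix an arm $k$ and the windows of the other arms. Let $\E_j$ refer to the instance with $j_k=j$, and let $\E_0$ refer to the instance with $\mu_k=\mu^0$.

On $[s,2s)$ all means lie in $[1/8,3/4]$. A sample of arm $k$ in window $j$ therefore contributes at most $10/J^2$ to the Kullback--Leibler divergence between these two instances. No other sample contributes. The chain rule and Pinsker's inequality give
\[
\E_jN_{k,j}\le\E_0N_{k,j}+n\sqrt{5\,\E_0N_{k,j}/J^2}.
\]
Averaging over $j$ and using the concavity of the square root,
\[
\E N_{k,j_k}\le\frac nJ+n\sqrt{\frac{5n}{J^3}}\le\frac n{80}.
\]
By \eqref{eq:lb1} and \eqref{eq:lb2}, the average regret is at least $Kn/(80J)-2K$. In both cases $n=\Theta(T/K)$. The regret is therefore $\Omega(K^{1/3}T^{2/3})$ once $T/K$ exceeds an absolute constant. \qed

\end{document}
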